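# Correlated Equilibrium from Bandit Feedback in a Number of Trials Linear in the Largest Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many trials $K$ players need to find an $\epsilon$-correlated equilibrium of an unknown game when each of them observes only its own noisy reward. Let $N_1\ge\dots\ge N_K$ be the numbers of actions. The best no-regret strategies need $\tilde O(N_1^2/\epsilon^2)$ trials, however small the other action sets are. We design a strategy that uses no communication channel and needs $\tilde O((N_1S+S^{O(1)})/\epsilon^2)$ trials, where $S=\sum_{k\ge2}N_k^2$. We then show that its linear dependence on $K$ is necessary. Even a central controller needs $\tilde\Omega(N_1\min\{N_1,K\}/\epsilon^2)$ trials when all other players have two actions and $\epsilon$ is small. This determines the optimal number of trials, up to logarithms, for one large player among players with bounded action sets. Finally, we show that the improvement cannot extend to equal action sets, since two players with $N$ actions each need $N^{2-o(1)}/\epsilon^2$ trials.

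**Index Terms.** Correlated equilibrium, cutting planes, multi-player bandits, sample complexity, swap regret.

## I. Introduction

### A. Bandit Theory and Equilibrium

In a multi-player bandit game, several players repeatedly choose actions. Each sees only its own reward, which depends on all the choices. Transmitters that select channels and power levels without a controller are an example. The usual goal is a correlated equilibrium, and the cost of reaching it is the number of trials. In a heterogeneous network, one transmitter may have many channel and power pairs while the others have only a few. It is therefore natural to ask how the cost depends on the individual action sets.

### B. Distributed Learning of Correlated Equilibria

Maghsudi and Stańczak [1] give bandit strategies with vanishing internal regret. For the faster one, they state that $\max_k\epsilon^{-2}O(N_kK(N_k^2\ln N_k+K^2\ln K))$ trials suffice. Building on the swap-regret reductions of [3] and [4], References [5], [6] and [7] obtain $\tilde O(N_1^2/\epsilon^2)$. To our knowledge, this is the best published general bound that has the rate $\epsilon^{-2}$ and is not exponential in $K$.

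Linear dependence on $N_1$ has been available only at a price. Estimating the whole reward table costs $\tilde O(\prod_kN_k/\epsilon^2)$ trials. Recomputing a best response after every step of the other players' no-regret dynamics worsens the power of $\epsilon$. References [8] and [9] give swap-regret algorithms for large action sets, and the bandit version in [8] needs $N_1(\log N_1/\epsilon)^{O(1/\epsilon)}$ trials.

As for lower bounds, best-arm identification gives $\Omega(N_1/\epsilon^2)$ [10]. The lower bounds of [4], [8] and [9] concern adversarial reward sequences and do not apply to cooperating players in a fixed game. Reference [11] proves a linear query bound for correlated equilibria of two-player games. The nearly quadratic bound of [12] is for Nash equilibria, and the hardness results of [13] concern games beyond the normal form.

### C. Our Contribution

- We give a decentralized strategy whose number of trials is simultaneously linear in $N_1$, polynomial in the other sizes, and of order $\epsilon^{-2}$, up to logarithms (Proposition 1). It improves on $\tilde O(N_1^2/\epsilon^2)$ once $N_1$ exceeds a fixed power of $S$.
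- We prove a lower bound that matches its leading term when the other action sets are bounded (Proposition 2 and Corollary 1). The optimal cost then grows linearly in $K$ until it reaches $N_1^2/\epsilon^2$.
- We show that two large players already force an almost quadratic cost (Proposition 3).

The strategy builds on the stationary-distribution argument of [14] and the cutting-plane scheme of [15]. Sending messages through actions or rewards is a known idea [16], [17]. Here the players must discover who can hear whom, and some may never be heard. The lower bounds borrow trees of actions from [8], [9] and imitation rewards from [18].

### D. Paper Structure

Section II defines regret and equilibrium, and Section III gives the model. Section IV presents the strategy and Section V the lower bounds. Section VI concludes. Proofs are in the Appendix.

## II. Multi-Player Multi-Armed Bandit Games

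### A. Notions of Regret

There are $K\ge2$ players with $N_1\ge\dots\ge N_K\ge2$ actions. Player $k$ has mean reward $G_k(\mathbf a)\in[0,1]$ at the joint action $\mathbf a$.

**Definition 1.** For a distribution $\pi$ on joint actions, the *regret matrix* of player $k$ is
$$\Gamma_k(\pi)(a,b)=\mathbb E_\pi\big[\mathbb 1\{a_k=a\}\,(G_k(b,\mathbf a_{-k})-G_k(\mathbf a))\big].$$
Its *swap regret* is $\sum_a\max_b\Gamma_k(\pi)(a,b)$.

### B. Equilibrium

**Definition 2.** A distribution is an *$\epsilon$-correlated equilibrium* ($\epsilon$-CE) if every player has swap regret at most $\epsilon$.

This is the notion used in [5], [6] and [8]. It implies the entrywise notion of [2], on which [1] relies. Our lower bounds concern Definition 2 only.

## III. Bandit-Theoretical Model

The game is fixed and unknown. In each trial, player $k$ receives a reward in $[0,1]$ whose conditional mean is $G_k(\mathbf a)$. A procedure is *decentralized* if it satisfies the following assumptions.

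- **(A1)** Each player observes only its own actions and rewards. There is no communication channel and no shared randomness.
- **(A2)** The players share a clock and know their indices, the numbers $N_1,\dots,N_K$, the accuracy $\epsilon$ and the failure probability $\delta$.

A *schedule* $\sigma_k$ is a sequence $\sigma_{k,1},\dots,\sigma_{k,m}$ of mixed actions. A profile $\sigma$ of schedules has the joint frequencies $\frac1m\sum_t\bigotimes_k\sigma_{k,t}$, and we write $\Gamma_k(\sigma)$ for their regret matrices. A decentralized procedure ends with one schedule per player, and succeeds if the joint frequencies form an $\epsilon$-CE. For no-regret strategies, the schedule is simply the sequence of actions played.

A *centralized* procedure chooses all actions, sees all rewards, and may output any distribution. Lower bounds for such procedures also hold for decentralized ones.

We call players $2,\dots,K$ *small*, and put
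$$S=\sum_{k\ge2}N_k^2,\qquad \Lambda=\ln\frac{N_1S}{\epsilon\delta}.$$
The letters $c$ and $C$ denote positive absolute constants. A tilde hides powers of $\Lambda$.

## IV. Bandit Cutting-Plane Strategy

Finding a best response of player 1 is expensive, so the strategy does it only $\tilde O(S)$ times. Player 1 steers, by cutting planes, the players with whom it can exchange messages. The others adapt on their own. Whenever their adaptation spoils the best response, it also reveals a new way to send messages to player 1.

Let
$$\eta=\frac{\epsilon}{5N_2},\qquad R=\lceil3S\ln(1/\eta)\rceil+K,\qquad\theta=\frac{\eta}{9K^3R}.$$
Working schedules have a common length $m=(S\Lambda)^{O(1)}/\epsilon^2$, fixed in the proof. The strategy uses five operations.

**Learning.** Some small players run the no-regret strategy of Lemma 1 for $m$ trials, while everybody else follows its schedule. Each learner adopts the actions it played as its new schedule.

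**Search.** The small players repeat their schedules while player 1 plays uniformly at random. Player 1 estimates the mean reward of each of its actions to within $\epsilon/8$.

**Measurement.** For each action $b$ of a small player $k$, the others follow their schedules once while $k$ plays $b$ and receives rewards $y_t(b)$. Given a reference schedule $\tau$, player $k$ estimates $\Gamma_k(\tau,\sigma_{-k})(a,b)$ by $\frac1m\sum_t\tau_t(a)(y_t(b)-y_t(a))$. Player 1 instead has a reference pair $(a,a')$ and measures only the difference of their mean rewards.

**Comparison of $\sigma$ and $\sigma'$.** Let $\sigma^{(j)}=(\sigma'_1,\dots,\sigma'_j,\sigma_{j+1},\dots,\sigma_K)$. In turn, each comparing player $k$ measures against $\sigma^{(0)},\dots,\sigma^{(K)}$ with one fixed reference, which is $\sigma_k$ if $k$ is small. If the results for $j-1$ and $j$ differ by more than $6\theta$ in some entry, player $k$ permanently records the *arc* $j\to k$.

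**Flooding.** To send a bit along an arc $j\to k$, the measurement that produced the arc is repeated, with $j$ following $\sigma_j$ or $\sigma'_j$ according to the bit. Slots are reserved for every earlier comparison and every pair $(j,k)$, so only the receiver needs to know the arc. After $K$ relaying steps, a message has reached every player that is reachable from its sender. Real numbers are sent rounded toward zero to multiples of $\theta$.

Let $\mathcal Q=\{q\in\mathbb R^S:q\ge0,\ \|q\|_1\le1\}$, with coordinates $q_k(a,b)$ for $k\ge2$.

---

**Algorithm 1: Bandit Cutting-Plane Strategy (BCPS)**

Player 1 takes a constant pure schedule and sets $V=\mathcal Q$. All small players learn. Then, in rounds $r=1,\dots,R$:

1. By flooding, player 1 finds the set $\mathcal C$ of small players that it can both reach and be reached by. It floods $\mathcal C$ and the centroid $q$ of $V$ (or $q=0$ if $V$ is empty). Each $k\in\mathcal C$ adopts, as a constant schedule, a stationary distribution of the Markov chain with the received transition rates $q_k(a,b)$.
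2. Player 1 searches, adopts the best estimated action $a$ as its constant schedule, and raises an alarm.
3. The following is repeated $K^2$ times.
   - The pending alarms are flooded.
   - The small players outside $\mathcal C$ that raised or heard one of them learn.
   - The small players compare the previous profile with the new one. In the first repetition, the previous profile is the one from before Step 1.
   - A player that records an arc it did not have before raises an alarm for the next repetition.
4. Player 1 searches again and finds the best estimated action $a'$. The round is *good* if the estimate of $a'$ exceeds that of $a$ by at most $3\epsilon/4$. Player 1 alone compares the profile after Step 2 with the current one, with reference $(a,a')$.
5. The members of $\mathcal C$ measure their current regret matrices and flood them. Let $g_r\in[-1,1]^S$ consist of these matrices, with zeros for players outside $\mathcal C$. If the round is good, $V$ is replaced by $\{q'\in V:\langle q',g_r\rangle>\eta\}$.

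Finally, player 1 chooses a distribution $\lambda$ on the good rounds that minimizes the largest entry of $\sum_r\lambda_rg_r$. It rounds $\lambda$ to a distribution on these rounds with denominator $J=\lceil R/\eta\rceil$, and floods the integers $J\lambda_r$. Each player concatenates $J\lambda_r$ copies of its schedule at the end of round $r$, for $r=1,\dots,R$. A player that hears nothing repeats its current schedule $J$ times.

---

**Proposition 1.** *Let $\epsilon,\delta\in(0,1)$. BCPS is decentralized. In every game, with probability at least $1-\delta$, it finds an $\epsilon$-CE within*
$$C\,\frac{N_1S\Lambda^2+(S\Lambda)^C}{\epsilon^2}$$
*trials. A centralized version needs $O(S\Lambda^2(N_1+KN_2^3)/\epsilon^2)$ trials.*

*Proof.* See Appendix B. ∎

## V. Lower Bounds on the Number of Trials

The next result shows that the factor $K$ contained in $S$ cannot be removed.

**Proposition 2.** *Let $M=\min\{N_1,K\}$ and $\epsilon\le c/(M\ln M)$. A centralized procedure that finds an $\epsilon$-CE with probability at least $2/3$ in every game of the given sizes needs at least*
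$$\frac{c\,N_1M}{\epsilon^2\ln^6N_1}$$
*trials. This holds even if $N_2=2$ and the mean rewards of all small players are known.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let $N_2$ be bounded, $\delta=1/3$, and $\epsilon$ as in Proposition 2. The optimal number of trials of centralized procedures is*
$$\tilde\Theta\big(N_1\min\{N_1,K\}/\epsilon^2\big).$$
*The same holds for decentralized procedures if $K\le N_1^c$ or $K\ge N_1$.*

*Proof.* Here $S=O(K)$. For the upper bound, use Proposition 1 if $K<N_1$, and let every player use Lemma 1 otherwise. The lower bound is Proposition 2. ∎

Some dependence on $N_2$ is also unavoidable.

**Proposition 3.** *Let $N_2\ge C$ and $\epsilon\le2^{-C\sqrt{\log N_2}}$. For every $K\ge2$, a centralized procedure that finds an $\epsilon$-CE with probability at least $2/3$ in every game of the given sizes needs at least $N_2^2\,2^{-C\sqrt{\log N_2}}/\epsilon^2$ trials.*

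*Proof.* See Appendix D. ∎

## VI. Conclusion and Remarks

The quadratic dependence on the largest action set can be removed, without a communication channel, when the other players are few and small. It cannot be removed when they are numerous or when one of them is equally large.

Unlike no-regret strategies, BCPS requires a fixed game and Assumption (A2). Its guarantee concerns the schedules it finds. If the learning trials are also counted in the frequencies, diluting them costs a further factor $1/\epsilon$. We have not optimized the additive term or the computation of centroids. The exact dependence on $N_2,\dots,N_K$ between the two extreme cases remains open.

## VII. Appendix

Notation introduced in a subsection is local to it.

### A. Some Auxiliary Results

**Theorem 1 ([20]).** *A closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume.*

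The following lemma is standard. It combines [3] with implicit exploration [19], as in [5]–[7]. We include a proof of the form we need.

**Lemma 1.** *A player has $N\ge2$ actions. Before it draws its action $I_t$, a vector $g_t\in[0,1]^N$ is chosen, possibly depending on the past. The player observes a reward in $[0,1]$ with conditional mean $g_t(I_t)$. There is a strategy such that, with probability at least $1-\delta$,*
$$\max_{\phi:[N]\to[N]}\sum_{t\le m}\big(g_t(\phi(I_t))-g_t(I_t)\big)=O(\sqrt{Nm\Xi}),\qquad\Xi=N\ln N+\ln(1/\delta).$$

*Proof.* We may assume $\beta=\sqrt{\Xi/(Nm)}\le1$. Let $\ell_t$ be one minus the reward, and let $\hat\ell_t(b)=\ell_t\mathbb 1\{I_t=b\}/(p_t(b)+\beta)$. Draw $I_t$ from the stationary distribution $p_t$ of the stochastic matrix whose row $a$ is proportional to $\exp(-\beta\sum_{s<t}p_s(a)\hat\ell_s)$.

Let $p_t^\phi$ be the image of $p_t$ under $\phi$. Sum the exponential-weights bound over the rows, using stationarity and $\langle p_t,\hat\ell_t\rangle=\ell_t-\beta\|\hat\ell_t\|_1$. This gives
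$$\sum_t\big(\ell_t-\langle p_t^\phi,\hat\ell_t\rangle\big)\le\frac{N\ln N}\beta+\frac{3\beta}2\sum_t\|\hat\ell_t\|_1 .$$
For predictable $w_t\in[0,1]^N$, the inequality $z/(1+z)\le\ln(1+z)$ yields $\mathbb E_te^{\beta\langle w_t,\hat\ell_t\rangle}\le1+\beta\langle w_t,\mathbf 1-g_t\rangle$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_t\langle w_t,\hat\ell_t-\mathbf 1+g_t\rangle\le O(\Xi/\beta)$$
for $w_t=\mathbf 1$ and all $N^N$ choices $w_t=p_t^\phi$. Azuma's inequality replaces $\ell_t$ by $1-g_t(I_t)$ and $\langle p^\phi_t,g_t\rangle$ by $g_t(\phi(I_t))$, for all $\phi$, at cost $O(\sqrt{m\Xi})$. ∎

Given transition rates $q(a,b)\ge0$ for player $k$, its *gain* at $\mathbf a$ is $\sum_bq(a_k,b)(G_k(b,\mathbf a_{-k})-G_k(\mathbf a))$.

**Lemma 2.** *If the total rate out of every action is at most $L$, the expected gain under an $\epsilon$-CE is at most $L\epsilon$.*

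*Proof.* Since $\Gamma_k(a,a)=0$, we have $\sum_bq(a,b)\Gamma_k(a,b)\le L\max_b\Gamma_k(a,b)$. Sum over $a$. ∎

In the lower bounds, rewards are independent Bernoulli variables with means in $[1/4,3/4]$. Two such laws whose means differ by $x$ have Kullback–Leibler divergence at most $16x^2/3$. A lower bound passes to larger games by duplicating actions and adding dummy players, because an $\epsilon$-CE of the larger game projects to one of the smaller game.

### B. Proof of Proposition 1

*1) Accuracy and cost.* Pad all messages, so that the timetable is fixed in advance. There are $2R=O(S\Lambda)$ searches and $(S\Lambda)^{O(1)}$ measurements and learning operations, including those used for flooding. By Azuma's inequality and Lemma 1, some $m=(S\Lambda)^{O(1)}/\epsilon^2$ ensures the following with probability at least $1-\delta/2$:

- every measurement has entrywise error at most $\theta$;
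- after every learning operation, all entries of each learner's regret matrix are at most $\theta$.

In a search of $n_s$ trials, the estimate for an action is $N_1/n_s$ times the total reward collected with it. Take $n_s=O(N_1\Lambda/\epsilon^2)$, rounded up to a multiple of $m$. By Bernstein's inequality for martingales, all searches have error at most $\epsilon/8$ with probability at least $1-\delta/2$. This gives the stated number of trials. Assume from now on that both events hold.

*2) Arcs.* A comparison can record $j\to k$ only if $j\ne k$ and the schedule of $j$ changed. If it does not record this arc, the true quantities at steps $j-1$ and $j$ differ by at most $8\theta$. If it does, then in the relevant entry a repeated measurement lies within $2\theta$ of the correct stored value and more than $4\theta$ from the other. Hence all bits are decoded correctly.

*3) Players outside $\mathcal C$.* Call a player *alarmed* in a repetition of Step 3 if it raised or heard one of the alarms flooded in that repetition. The alarmed set is closed under existing arcs. It contains every player whose schedule differs between the two compared profiles. In the first repetition this includes player 1 and $\mathcal C$.

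Every new arc of Step 3 therefore starts at an alarmed player. By induction, all alarmed players are reachable from player 1. In particular, a player that is unreachable at the end has never changed its initial schedule.

We claim that after the $i$th repetition, counted over all rounds, every small $k\notin\mathcal C$ either raises an alarm or has all entries of $\Gamma_k$ at most $\theta+8K\theta i$. If $k$ was alarmed, it has just learned. Otherwise it kept its schedule, satisfied the previous bound, and had no arc from any player whose schedule changed. Then either it records a new arc and raises an alarm, or its matrix moved by at most $8K\theta$.

A repetition without a new arc is followed, within its round, only by repetitions in which nothing changes. There are fewer than $K^2$ possible arcs, so no alarm is pending at the end of a round. As $\mathcal C$ only grows, the induction continues into the next round. Since $i\le K^2R$, all entries of $\Gamma_k$ for small $k\notin\mathcal C$ are at most $9K^3R\theta=\eta$ at the end of every round.

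*4) Bad rounds.* In a good round, action $a$ is $\epsilon$-optimal against the final profile, so player 1 has swap regret at most $\epsilon$.

In a bad round, the advantage of $a'$ over $a$ is at most $\epsilon/4$ after Step 2 and exceeds $\epsilon/2$ at the end. Since $\epsilon/4>8K\theta$, player 1 records an arc $j\to1$. The schedule of $j$ changed in Step 3, so $j\notin\mathcal C$ and $j$ is reachable from player 1. Thus $j$ joins $\mathcal C$ in the next round. Hence at most $K-1$ rounds are bad.

*5) Cuts.* Let $\Gamma^r\in\mathbb R^S$ collect the true regret matrices of the small players at the end of round $r$. By part 3 and the accuracy of measurements,
$$\Gamma^r\le g_r+\eta\quad\text{entrywise}.\tag{1}$$
A player $k\in\mathcal C$ has a constant schedule $x$. Hence $\Gamma_k(a,b)=x(a)(v_b-v_a)$, where $v_b$ is the average reward of $b$. By stationarity, this matrix is orthogonal to the received rates. Accounting for rounding and measurement errors gives $\langle q,g_r\rangle\le(S+2)\theta\le\eta$.

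By Theorem 1, each good round multiplies the volume of $V$ by at most $1-1/e$. More than $3S\ln(1/\eta)$ rounds are good, so the final volume is less than $\eta^S\operatorname{vol}\mathcal Q$.

Suppose that some $q^*\in\mathcal Q$ had $\langle q^*,g_r\rangle\ge3\eta$ for all good $r$. Then $V$ would contain $(1-\eta)q^*+\eta\mathcal Q$, contradicting the volume bound. By the minimax theorem, the chosen $\lambda$ therefore satisfies $\sum_r\lambda_rg_r\le3\eta$ entrywise. Rounding $\lambda$ adds at most $R/J\le\eta$.

*6) The output.* Reachable players receive $\lambda$, and unreachable players have the same schedule in all rounds. The output is thus exactly the $\lambda$-mixture of the good rounds. By (1), each small player has swap regret at most $5\eta N_k\le\epsilon$. Swap regret is convex in the distribution, so player 1 also has swap regret at most $\epsilon$.

*7) The centralized version.* Let $\mathcal C$ contain all small players. Omit learning, flooding and Steps 3 and 4, and treat every round as good. Measure to accuracy $\eta$, which needs $m=O(\Lambda/\eta^2)$. Parts 5 and 6 apply with exact rates, and a round costs $O(\Lambda(N_1+KN_2^3)/\epsilon^2)$ trials. ∎

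### C. Proof of Proposition 2

The small players will act as a lock whose keys must be found one after another.

Put $h=\lceil30\ln N_1\rceil$. Let $D$ be the largest integer with $2^DRb\le M$, where $R=4Dh$ and $b=512D$. If there is no such $D\ge2$, then $M=O(\ln N_1)$. In that case the claim follows from the classical bound $\Omega(N_1/\epsilon^2)$ for identifying an arm that exceeds all others by $4\epsilon$ [10]. Assume therefore that $D\ge2$. For small $c$ we have $\epsilon\le1/(64DM)$.

*1) The game.* Take a complete binary tree with depths $1,\dots,D$. Number its nodes $1,\dots,T$, where $T=2^D-1$, so that every node comes after its left subtree and before its right subtree. The leaves are then the odd numbers.

The actions of player 1 are as follows.

- Each internal node has $R$ groups of $b$ actions. These actions have the depth of the node, and each has its own *label*.
- The leaves share a *pool* of $R$ groups of $P$ actions, all of depth $D$. Each pool group has its own $d=b2^{D-1}$ labels, each carried by $P/d$ actions. Here $P$ is the largest multiple of $d$ with $RP\le N_1/2$, so $P\ge N_1/(4R)$.

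There are at most $N_1$ actions and fewer than $M$ labels.

Each node has a secret *key*, which consists of one action from each of its $R$ groups, chosen uniformly and independently. The leaves choose from the pool groups in increasing order, among the actions whose labels no earlier leaf has used. At least half of each group remains admissible. The labels of key actions are called *true*.

The labels of an internal node form a *block*, and so do the labels of the pool. A block has $\nu$ true labels, where $\nu=R$ for a node and $\nu=R2^{D-1}$ for the pool.

Each label $i$ has its own player, who chooses $z_i\in\{0,1\}$ (off or on). Its mean reward is $\frac12+\frac14u_i$, where
$$u_i=z_i\big(\mathbb 1\{\text{the action of player 1 has label }i\}-\psi(f_i)\big),\qquad\psi(f)=\min\{1,2^{f-4\nu}\},$$
and $f_i$ is the number of other labels of its block that are on. These rewards do not depend on the keys.

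Call $z$ *overloaded* if some block has more than $4\nu$ labels on. A node is *open* if $z$ is not overloaded and at least $h$ labels of its key are on. The *stage* $t$ is one plus the largest open node, or 1 if no node is open. Let $E=\{t=T+1\}$. For $t\le T$, we use two further terms.

- An action is *lit* if it belongs to the key of $t$ or of an ancestor of $t$, or if it is an action of an ancestor $v>t$.
- An action is *blocked* if its label is on and is not a label of the key of a node $v<t$.

Player 1 has mean reward $\frac12+8\epsilon u$, where $u=0$ on $E$ and otherwise
$$u(a,z)=\operatorname{depth}(a)+D\,\mathbb 1\{a\text{ lit}\}-D\,\mathbb 1\{a\text{ blocked}\}.$$

*2) Every $\epsilon$-CE gives $E$ probability at least $1/(10D)$.* Let player 1 deviate to a uniformly random action of a key, chosen as follows.

- From a pool action, it uses the key of the root.
- From a key action of an internal node, it uses the key of the right child.
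- From any other action of an internal node, it uses the key of the left child.

Let each label player deviate to "on" if its label is true, and to "off" otherwise. Let $W$ be the gain in $u$ plus $D$ times the sum of the gains in the $u_i$.

Consider a profile outside $E$. Call the action $a$ of player 1 *lucky* if it is lit and lies in the key of a node $v\ge t$. The first two terms of $u$ gain at least $1-D\,\mathbb 1\{a\text{ lucky}\}$. Indeed, from an internal node the depth increases by one, and lit actions that are not lucky move to lit actions. From an unlit pool action, the depth falls by $D-1$ and the new action is lit.

The first terms of the $u_i$ contribute $D$ to $W$ if the label of $a$ is true and off. They contribute $-D$ if it is false and on, and zero otherwise. If the label is on and $a$ is lucky or has a false label, then $a$ is blocked, and leaving it recovers $D$. Hence all terms except those with $\psi$ sum to at least
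$$1-D\Pr(\text{the new action is blocked}).$$
If $z$ is not overloaded, this probability is at most $h/R=1/(4D)$, because keys of nodes below $t$ are never blocked and the other nodes are not open.

In a block with $f$ labels on, the $\psi$ terms gain at least $(f-\nu)_+\psi(f-1)-\nu\psi(f)$. This is at least $-R2^{-R}$ if $f<3\nu$, nonnegative if $f\ge3\nu$, and at least $2\nu$ if $f>4\nu$. The negative blocks together cost at most $D2^DR2^{-R}\le1/4$ in $W$.

It follows that $W\ge1/2$ outside $E$, whether or not $z$ is overloaded. On $E$ we have $W\ge-2D$. By Lemma 2, an $\epsilon$-CE satisfies $\mathbb EW\le\frac18+4DM\epsilon\le\frac14$, which proves the claim.

*3) An auxiliary experiment.* Since $u\in[-D,2D]$, any two reward laws of player 1 have divergence at most $\kappa=3072D^2\epsilon^2$. Let $n_0=\lfloor hP/(32\kappa)\rfloor$, and consider a procedure with $n=(2^{D-1}-1)n_0$ trials.

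Divide the trials into epochs of length $n_0$, indexed by the leaves $\ell=1,3,\dots,T-2$. In the auxiliary experiment, the stage in epoch $\ell$ is computed as if no node $v\ge\ell$ were open. The rewards of this epoch then depend only on the keys of nodes up to $\ell$. They depend on the key of $\ell$ only through the bonus for lit pool actions at stage $\ell$.

We claim that, in this experiment, any given trial of epoch $\ell$ opens a given node $v\ge\ell$ with probability at most $e^{-h/3}$.

Condition on the keys of the nodes below $v$. Treat an overloaded $z$ as having no label on. Let $\varphi_g$ be the fraction of admissible actions in group $g$ of $v$ whose label is on in this trial. Then $\sum_g\varphi_g\le8R/b=h/16$.

First let $v=\ell$. Let $\mathbb E_0$ refer to the experiment without the bonus for this key. In it, the history up to the trial is independent of the key. Let $L_a$ be the likelihood ratio, with bonus against without, of the rewards seen so far from action $a$. The likelihood ratio of a key is the product of its $L_a$. Let $Y_g$ be the average of $3L_a-2-2\ln L_a$ over the admissible actions of group $g$.

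For all $L>0$ we have $L\le2+2(L-1-\ln L)$ and $3L-2-2\ln L\ge0.8$. If $X$ labels of the key are on, then averaging over the key gives
$$\mathbb E\,2^X\le\mathbb E_0\prod_g(Y_g+2\varphi_g)\le e^{2.5h/16}\,\mathbb E_0\prod_gY_g .$$
Under $\mathbb E_0$ each $L_a$ is a martingale. A trial changes at most one $Y_g$, with expected increment at most $2\kappa/(P/2)\le(5\kappa/P)Y_g$. Therefore $\mathbb E_0\prod_gY_g\le e^{5\kappa n_0/P}\le e^{2.5h/16}$, and
$$\Pr(X\ge h)\le2^{-h}e^{5h/16}\le e^{-h/3}.$$
For $v>\ell$, the same calculation holds with all $L_a=1$. It also applies to $v=T$ and a joint action drawn from the output.

*4) Conclusion.* The real and the auxiliary reward laws differ only in trials that open a node $v\ge\ell$. By the chain rule, the divergence of the auxiliary joint law of keys and history from the real one is at most $n\kappa Te^{-h/3}\le N_1^{-7}$.

In the auxiliary experiment, the output gives $E$ mass at least $1/(10D)$ with probability at most $10De^{-h/3}$. By part 2 and Pinsker's inequality, the procedure succeeds with probability less than $2/3$.

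Finally, $2^D=\Omega(M/(D^2h))$, $n_0=\Omega(N_1/(D^3\epsilon^2))$ and $D,h=O(\ln N_1)$. Hence $n=\Omega(N_1M/(\epsilon^2\ln^6N_1))$. ∎

### D. Proof of Proposition 3

It suffices to treat two players with $N=N_2$ actions each. Put
$$D=\lceil\sqrt{\log N}\rceil,\quad B=\Big\lfloor\Big(\frac N{8(D+2)}\Big)^{1/D}\Big\rfloor,\quad\rho=\frac1{100BD^2},\quad\sigma=\frac1{10BD},\quad\gamma=1-\sigma .$$
For large $N$ we have $B\ge4$.

*1) The game.* Take a complete $B$-ary tree of height $D$ with root $o$. The children of each node are arranged in a cycle. Write $v^+$ for the next sibling of $v$, and $v^\downarrow$ for a fixed child of $v$.

Both players have the same actions. These are a start action $0$, *gates* $g(v,i)$ and *markers* $m(v,i)$ for $1\le i\le B^{\operatorname{height}(v)}$, and a *pool* of all remaining actions. Let $A_v$ be the set of gates of $v$. There are $2(D+1)B^D$ gates and markers, so the size of the pool exceeds the number of nodes by at least $N/2$.

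Each node $v$ has three uniformly random secrets: an index $i_v$, a child $c_v$ (unless $v$ is a leaf), and a pool action $j_v$. They are independent, except that the $j_v$ are distinct. Put $s_v=g(v,i_v)$ and $\mu_v=m(v,i_v)$. All other markers are *false*.

Let $Z(v,i)$ consist of $A_v\setminus\{g(v,i)\}$ and all gates and markers of proper descendants of $v$. Put $Z_v=Z(v,i_v)$. Define
$$\operatorname{next}(0)=A_{o^\downarrow},\qquad\operatorname{next}(g(v,i))=A_{v^\downarrow},\qquad\operatorname{next}(m(v,i))=A_{v^+},$$
with the empty set in all undefined cases. At the joint action $(x,y)$, let
$$u_1=\mathbb 1\{x\in\operatorname{next}(y)\}+w(x,y),\qquad u_2=\mathbb 1\{x,y\text{ are gates of one node}\}+w(y,x).$$
Here $w=w_0+w_1+w_2$, whose nonzero values are
$$w_0(0,z)=\tfrac\rho{16}+\tfrac18\mathbb 1\{z=0\},\qquad w_1(z,m(v,i))=-\tfrac9\rho\quad\text{for }z\in Z(v,i),$$
$$w_2(j_v,s_v)=\tfrac1\rho,\quad w_2(j_v,\mu_{c_v})=\tfrac1{2\rho},\quad w_2(j_v,\mu_v)=-\tfrac\gamma\rho,\quad w_2(\mu_v,j_v)=1 .$$
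We call the values in the last line the *entries of $v$*. Nothing else depends on the secrets.

The mean rewards are $\frac12+\xi u_k$ with $\xi=2^{15}\epsilon/\rho^4$. Since $u_k\in[-9/\rho,1/\rho]$, they lie in $[1/4,3/4]$ when $\epsilon\le2^{-21}\rho^5$. The hypothesis ensures this.

*2) Every $\epsilon$-CE uses $\mu_o$.* Give level 0 to the start action and to the gates of $o$. Number the children of $v$ cyclically by $1,\dots,B$, ending at $c_v$. The gates of child number $i$ have the level of $A_v$ plus $2i$, and $\mu_v$ has the level of $A_v$ plus one. Set
$$r_k(z)=2\gamma^{2\operatorname{level}(z)+k-1}.$$
The exponent is at most $5BD$. Hence $r_k\in[1,2]$, and distinct values differ by at least $\sigma$. Player $k$ deviates with the following rates.

- *Forward moves* have rate $r_k(z)$. They lead from $0$ to $s_{o^\downarrow}$, from $A_v\setminus\{s_v\}$ to $s_{v^\downarrow}$, from $s_v$ and $\mu_{c_v}$ to $\mu_v$, and from every remaining $\mu_v$ with $v\ne o$ to $s_{v^+}$.
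- *Pool moves* lead to $j_v$ at rate $6\rho$ from every $z\in Z_v$ that is not a false marker.
- *Special moves* lead player 2 from $s_v$ to $j_v$ at rate $\rho r_1(s_v)$, and player 1 from $\mu_v$ to $j_v$ at rate $\rho r_2(s_v)$.
- *Restarts* lead from every $z\ne0$ to $0$. The rate is $512/\rho^2$ at false markers, $\rho r_{3-k}(s_v)$ at $j_v$, and $\rho$ elsewhere.

Except at false markers, the moves other than the forward move have total rate at most $9D\rho\le\sigma$.

Let $W(x,y)$ be the sum of the gains in $u_1$ and $u_2$. Let $E$ be the event that some player uses $\mu_o$. We claim that
$$W\ge\rho^2/16\ \text{ outside }E,\qquad W\ge-60/\rho\ \text{ on }E.\tag{2}$$

A player at a false marker gains at least $32/\rho$, and any other player loses at most $30/\rho$. This settles $E$ and all profiles with a false marker, which we now exclude. At $(0,0)$, the term $w_0$ loses at most $3/4$ while the indicator of player 1 gains 2. Elsewhere $w_0$ contributes at least $\rho^2/16$, because the loss $\rho/8$ of a player at $0$ is covered by the opponent's restart. It remains to show that the other terms have a nonnegative sum.

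*Case 1: some player is in the pool.* These terms vanish unless one player is at some $j_v$ and the other, say $k$, is at $s_v$, $\mu_{c_v}$ or $\mu_v$. The respective sums are at least
$$r_k(s_v)-r_k(s_v),\qquad r_k(\mu_{c_v})-\tfrac12r_k(s_v),\qquad\gamma r_k(s_v)-r_k(\mu_v)-\sigma .$$
All three are nonnegative, the last because $r_k(\mu_v)=\gamma^2r_k(s_v)$.

*Case 2: no player is in the pool.* For $v\neq o$, no move enters $Z_v$ from outside. Against $\mu_v$, the term $w_1$ therefore gains at least 9 for a player in $Z_v$, and zero for any other player. The pool move to $j_v$ changes $w_2$ by $6$, $3$ or $-6\gamma$ when the opponent is at $s_v$, $\mu_{c_v}$ or $\mu_v$, respectively.

Together these contributions are nonnegative. They leave a *surplus* of at least 3 whenever one player is in $Z_v$ and the other is at $s_v$ or $\mu_{c_v}$.

What remains are the two indicators and the effect of special moves on $w_2$. They cause a loss only in the following four disjoint cases, and that loss is at most 3.

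- *$x,y\in A_v$.* Player 2 loses at most $r_2(y)+\sigma\le r_1(y)$. If neither action is $s_v$, the forward move of player 1 gains $r_1(y)$. If both are $s_v$, the special move of player 2 gains $r_1(y)$. Otherwise there is a surplus.
- *$x\in\operatorname{next}(y)$.* Player 1 loses at most $r_1(x)+\sigma$. If $y=s_v$ or $y=\mu_{c_v}$ for some $v$, then $x\in Z_v$ and there is a surplus. Otherwise $x$ has a higher level than $y$, and the forward move of player 2 gains $r_2(y)\ge r_1(x)+\sigma$.
- *$(x,y)=(\mu_v,s_v)$.* The two special moves contribute $r_2(s_v)-\gamma r_1(s_v)=0$.
- *$x=y=\mu_v$.* The special move of player 1 loses $\gamma r_2(s_v)=r_1(\mu_v)$. If $v$ is the secret child of its parent, there is a surplus. Otherwise the forward move of player 1 gains $r_1(\mu_v)$.

This proves (2). By Lemma 2, an $\epsilon$-CE $\pi$ has $\mathbb E_\pi W\le1024\epsilon/(\rho^2\xi)=\rho^2/32$. Hence
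$$\pi(E)\ge\rho^3/2000.\tag{3}$$

*3) Finding $\mu_o$ takes many trials.* Let $H=\lfloor\rho^2/(11\xi^2)\rfloor$ and $U=HN/2$. Deleting the entries of a node changes the law of one trial by divergence at most $1/H$.

Let $\mathcal G_v$ be the game in which $w_2$ keeps only the entries of $v$ and its descendants. A *$v$-procedure* is told the secrets of all other nodes. It makes trials in $\mathcal G_v$ and places bets on the value of $i_v$, receiving no feedback on the bets. Let $n$ be its total number of trials and bets, which may be random. Let $Y=\min\{1,(\text{number of correct bets})/U\}$.

**Lemma 3.** *If $v$ has height $h$, every $v$-procedure satisfies $\mathbb EY\le\alpha_h\mathbb En/U$, where $\alpha_h=(96/B)^h$.*

*Proof.* The case $h=0$ is trivial. Let $h\ge1$ and $\beta=3\alpha_{h-1}/B$. Let $\mathbb E'$ refer to $\mathcal G_v$ with the entries of $v$ deleted. In that game, given the history and all other secrets, $i_v$, $c_v$ and $j_v$ are independent and uniform, and $j_v$ has at least $N/2$ possible values. In particular, $\mathbb E'Y\le B^{-h}\mathbb E'n/U\le\beta\,\mathbb E'n/U$.

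Let $X$ count the trials that pair $j_v$ with $s_v$, $\mu_v$ or $\mu_{c_v}$, and put $\Delta=\mathbb E'\min\{1,X/H\}$. For a child $c$, let $X_c$ count the trials that pair $\mu_c$ with any pool action. Averaging over $j_v$, $i_v$ and $c_v$, and using concavity, gives
$$\Delta\le B^{-h}\,\frac{\mathbb E'n}U+\frac1B\sum_c\mathbb E'\min\{1,X_c/U\}.$$
A $c$-procedure can simulate this experiment. It needs a real trial only when a pool action is paired with a gate or marker of the subtree of $c$, and it bets on $i$ whenever that action is $m(c,i)$. The costs of these $B$ simulations sum to at most $2n$. The induction hypothesis therefore gives
$$\Delta\le(B^{-h}+2\alpha_{h-1}/B)\,\mathbb E'n/U\le\beta\,\mathbb E'n/U.\tag{4}$$

Next, every function $F$ of the secrets and the history with values in $[0,1]$ satisfies
$$\mathbb EF\le2\mathbb E'F+4\Delta,\qquad\mathbb E'F\le2\mathbb EF+4\Delta.\tag{5}$$
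To see this, stop both experiments when $X$ reaches $H$. The stopped primed law has divergence at most $\Delta$ from the stopped real law. Since the divergence dominates the squared Hellinger distance, every $[0,1]$-valued function $\tilde F$ of the stopped experiment has $(\sqrt{\mathbb E\tilde F}-\sqrt{\mathbb E'\tilde F})^2\le\Delta$. Moreover, the primed experiment is stopped with probability at most $\Delta$. Replacing $F$ by 1, respectively 0, on the stopping event yields the two inequalities.

Now abort the procedure before its cost exceeds $\bar n=U/(8\beta)$. By Markov's inequality, this lowers $\mathbb EY$ by at most $8\beta\,\mathbb En/U$. For the aborted procedure, (4) and (5) with $F=n/\bar n$ give $\mathbb E'n\le2\mathbb En+\frac12\mathbb E'n$, so $\mathbb E'n\le4\mathbb En$. With $F=Y$ they give $\mathbb EY\le6\beta\,\mathbb E'n/U\le24\beta\,\mathbb En/U$. The lemma follows because $32\beta=\alpha_h$. ∎

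*4) Conclusion.* Suppose that a procedure finds an $\epsilon$-CE with probability at least $2/3$ in $n$ trials. Draw a joint action from its output. For each of the two actions that has the form $m(o,i)$, place $\lceil U\rceil$ bets on $i$. By (3) and Lemma 3,
$$\frac{\rho^3}{3000}\le\Big(\frac{96}B\Big)^D\,\frac{n+4U}U .$$
Our parameters satisfy $(B/96)^D\ge N2^{-O(\sqrt{\log N})}$, $\rho\ge2^{-O(\sqrt{\log N})}$ and $U=\Omega(N\rho^{10}/\epsilon^2)$. Hence $n\ge N^22^{-O(\sqrt{\log N})}/\epsilon^2$. ∎
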